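# Limits of Sequential Elimination and the Union Shapley Value for Finding Blocking Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kępczyński and Skibski assess a group of players by deleting its members one at a time and adding up their values. For the Shapley value this gives the *Union Shapley value*, which is meant to point to the groups whose loss hurts a game the most. We determine how well values of this kind serve that purpose in monotone simple games.

Fix $1\le b<k$, let $r=k-b+1$, and suppose that some $k$ of the $n$ players form a blocking coalition. We show that repeatedly deleting the group of $b$ players with the highest Union Shapley value blocks the game after
$$\Big(\frac{r}{r-1}(rb)^{1/r}+o(1)\Big)\,n^{1-1/r}$$
deleted players in the worst case. For the ordinary Shapley value and a blocking pair, this is $(1+o(1))\sqrt{8n}$.

No other semivalue improves the exponent. Every semivalue whose sequential sum is independent of the order of deletion needs $\Omega(n^{1-1/r})$ deletions for infinitely many $n$. In contrast, for $b=1$ there is an order-dependent semivalue that never needs more than $k$. The upper bound rests on a sharp inequality between the Union Shapley value of a group and those of its subgroups.

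## 1 Introduction

A standard way to find the weak points of a system is to delete its most important element, recompute the importance of the others, and continue until the system fails [1, 7]. Kępczyński and Skibski [11] turned this procedure into a method of assessing groups in coalitional games. The value of a group is the sum of the values that its members have at the moments of their deletion. They proved that this sum does not depend on the order of deletion for any *consistent* semivalue, that is, one unaffected by the removal of null players.

For the Shapley value, the resulting Union Shapley value is the drop in the potential of Hart and Mas-Colell [6]. Hence, if some group of size $k$ leaves a monotone game worthless, then the best groups of size $k$ are exactly those that do so. For instance, the Union Shapley value recognizes vertex covers in induced subgraph games [11].

This guarantee requires comparing all groups of size $k$, whereas the elimination procedure looks only at single players or small groups. We ask how much of the guarantee survives. If $k$ players suffice to destroy a game, how many are deleted when we repeatedly take the best group of size $b<k$? Can another semivalue do better?

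**Example 1.** A plant has two managers and $M$ workers. It operates if at least one manager is present and at most $m$ workers are absent, so deleting both managers stops it. The Shapley value of a manager is
$$\frac{(m+1)(m+2)}{2(M+1)(M+2)}.$$
Workers therefore outrank managers exactly when $(m+1)(m+2)<2(M+1)$. For $M=100$ and $m=12$ this holds initially, and it keeps holding as workers are deleted. The procedure deletes thirteen workers and no manager. With $n$ players, such a plant forces about $\sqrt{2n}$ deletions. ⌟

We show that the worst case for a blocking pair is asymptotically twice as bad as this example. More generally, for all fixed $b<k$ we find the worst case for the Union Shapley value in monotone simple games, including the leading constant. Its order is $n^{1-1/r}$, where $r=k-b+1$. Each increase of the group size $b$ thus lowers the exponent. This does not happen if groups are assessed by the sum of Shapley values.

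Our main lower bound concerns all sequential extensions of semivalues. Each of them needs $\Omega(n^{1-1/r})$ deletions for infinitely many $n$, so the Union Shapley value has the best worst-case exponent in this family. The cause is order independence itself, since without it a semivalue can always find a smallest blocking coalition, one player at a time. All values are computed exactly, and no bound depends on a complexity assumption. Table 1 lists the results.

| Assessment | Deleted players, worst case | Result |
|---|---|---|
| Shapley ranking, never recomputed | $n-o(n)$ | Proposition 3 |
| Sum of Shapley values | $\Theta(n^{1-1/k})$ | Proposition 3 |
| Union Shapley value | $\big(\frac{r}{r-1}(rb)^{1/r}+o(1)\big)n^{1-1/r}$ | Theorem 2 |
| Sequential extension of the Banzhaf value | $\Theta(n)$ | Theorem 4 |
| Sequential extension of any consistent semivalue | $\Omega(n^{1-1/r})$ for infinitely many $n$ | Theorem 4 |
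| A suitable order-dependent semivalue ($b=1$) | $k$ | Proposition 5 |

*Table 1: Elimination in monotone simple games with a blocking coalition of size at most $k$. The integers $1\le b<k$ are fixed, and $r=k-b+1$.*

**Related work.** Sequential extensions and the Union Shapley value are due to Kępczyński and Skibski [11]. Kucharczuk and Skibski [12] applied them to vitality indices in networks. They gave a sampling method and proved that, under mild assumptions, finding the best group of a given size is NP-hard. Becker et al. [2] studied the approximability of the best group in influence games, for the value obtained by merging a group into one player.

If all dividends are non-negative, the Union Shapley value is a weighted coverage function, and the greedy analysis of Nemhauser et al. [13] applies. That analysis requires submodularity, which fails in simple games. Holme et al. [7] compared initial and recomputed rankings experimentally, for degree and betweenness in networks.

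Repeatedly fixing an influential variable while tracking a measure of progress is a classical technique for Boolean functions; see Kahn et al. [10]. The closest result of this type that we know is by Blanc et al. [3], who make a monotone function constant in $O(k^3)$ steps. They assume that *every* input has a certificate of size $k$, and they adapt the notion of influence to the current function. We assume only one small blocking coalition, and our value is fixed in advance.

## 2 Preliminaries

A *game* $(N,v)$ consists of a finite set of players and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Deleting $A\subseteq N$ gives the restricted game $(N\setminus A,v)$. A game is *monotone* if $v(S)\le v(T)$ for all $S\subseteq T$. It is *simple* if it is monotone and takes values in $\{0,1\}$.

In a simple game, a coalition $T$ *wins* if $v(T)=1$, and a coalition $K$ is *blocking* if $v(N\setminus K)=0$. We call the game *alive* if $N$ wins. A player is *null* if she never changes the worth of a coalition.

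A *semivalue* assigns to player $i$ in an $n$-player game the number
$$\varphi_i(N,v)=\sum_{T\subseteq N,\ i\in T}\beta_n(|T|)\big(v(T)-v(T\setminus\{i\})\big),$$
where $\beta_n\ge0$ and $\sum_t\binom{n-1}{t-1}\beta_n(t)=1$. It is *consistent* if deleting a null player never changes the values of the others.

For $z\in[0,1]$, let $R_z\subseteq N$ be a random coalition from which each player is *absent* independently with probability $z$. Put
$$F_T(z)=\mathbb E\,v(R_z\cap T),\qquad I_i(z)=\mathbb E\big[v(R_z\cup\{i\})-v(R_z\setminus\{i\})\big].$$
In a simple game, $I_i(z)$ is the probability that $i$ is *pivotal*. By the theorem of Dubey et al. [5], the consistent semivalues are exactly the values
$$\varphi_i(N,v)=\int_{[0,1]} I_i(z)\,d\xi(z),$$
where $\xi$ is a probability measure that does not depend on the game. The Banzhaf value corresponds to the point mass at $1/2$. The Shapley value $SV$ corresponds to the uniform measure [15], and it is *efficient*: $\sum_i SV_i(N,v)=v(N)$.

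### 2.1 Group Values

A *group value* assigns a number $\varphi_B(N,v)$ to each group $B\subseteq N$, with $\varphi_\emptyset=0$. We use two ways of obtaining one from a player value.

**Sum extension.** *The value of $B$ is $\sum_{i\in B}\varphi_i(N,v)$.*

**Sequential extension** [11]. *The value of $B=\{i_1,\dots,i_b\}$ is $\sum_{j=1}^b\varphi_{i_j}(N\setminus\{i_1,\dots,i_{j-1}\},v)$. The extension exists if this sum never depends on the order of $B$.*

Every consistent semivalue has a sequential extension [11]. Conversely, suppose that a semivalue has one, and let $j$ be null. Comparing the two orders of $\{i,j\}$ gives $\varphi_i(N,v)=\varphi_i(N\setminus\{j\},v)$. So order independence and consistency are equivalent for semivalues.

We denote a consistent semivalue and its sequential extension by the same letter. The extension is a difference of potentials (see Appendix A):
$$\varphi_B(N,v)=P(N,v)-P(N\setminus B,v),\qquad P(T,v)=\int_{[0,1]}\frac{F_T(z)}{1-z}\,d\xi(z).\tag{1}$$
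In particular, for disjoint $A$ and $B$,
$$\varphi_{A\cup B}(N,v)=\varphi_A(N,v)+\varphi_B(N\setminus A,v).\tag{2}$$
In a monotone game all these terms are non-negative, so enlarging a group does not lower its value. The *Union Shapley value* $US$ is the sequential extension of $SV$.

## 3 Elimination with the Union Shapley Value

We study the following procedure.

**Greedy elimination.** *Fix a group value $\varphi$ and an integer $b\ge1$. A round deletes a group of $b$ players with the highest value in the current game, or all players if fewer than $b$ remain. In a simple game, rounds are repeated while the game is alive. The* cost *is the number of deleted players.*

Let $\operatorname{cost}_\varphi(n,k,b)$ be the largest cost over all ways of breaking ties and all simple games that have at most $n$ players and a blocking coalition of size at most $k$. For $b=1$, a player value suffices to define it.

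For the uniform measure, an alive game has positive potential. By (1), blocking groups then have a strictly higher Union Shapley value than all other groups, so one round is enough when $b\ge k$. Unless stated otherwise, we fix $1\le b<k$ and write
$$r=k-b+1\ge2.$$
Constants in asymptotic notation may depend on $k$.

### 3.1 A group and its subgroups

We first determine how much of the value of a group must be visible in its subgroups. Let
$$g(\theta)=\theta+\frac{\theta^2}{2}+\dots+\frac{\theta^k}{k}.$$

**Theorem 1.** *Let $(N,v)$ be a monotone game with $v(N)\le1$, and let $K\subseteq N$ have $k$ members. Then $US_K(N,v)=g(\theta)$ for a unique $\theta\in[0,1]$, and*
$$\binom kb^{-1}\sum_{B\subseteq K,\ |B|=b}US_B(N,v)\ \ge\ \frac{\theta^r}{r}+\frac{\theta^{r+1}}{r+1}+\dots+\frac{\theta^k}{k}.$$
*For every $\theta\in[0,1]$, there is a sequence of simple games in which $US_K$ tends to $g(\theta)$ and the left-hand side tends to this bound.*

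Proofs are deferred to the appendix.

For $b=1$, the theorem says that the average Shapley value in $K$ is at least $\theta^k/k$. A group of value about $\theta$ can therefore consist of players whose values are of order $\theta^k$, but not of smaller order.

We will use the following consequence, for monotone games with $v(N)\le1$ and at least $b$ players:
$$US_K(N,v)=g(\theta)\ \text{ and }\ |K|\le k\quad\Longrightarrow\quad\max_{|B|=b}US_B(N,v)\ge\theta^r/r.\tag{3}$$
To obtain it, pad $K$ to size $k$ with new null players and apply Theorem 1. Then discard the new players from the best subgroup and fill it up with original ones.

### 3.2 The worst-case cost

**Theorem 2.** *For fixed $1\le b<k$ and $n\to\infty$,*
$$\operatorname{cost}_{US}(n,k,b)=\Big(\frac{r}{r-1}(rb)^{1/r}+o(1)\Big)\,n^{1-1/r}.$$
*The lower bound holds however ties are broken.*

The upper bound combines two estimates. When the potential is $g(\theta)$, a round lowers it by at least $\theta^r/r$, by (3). By efficiency, every round except the last also lowers it by at least $b/n$.

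For the lower bound, the better of these two estimates has to be almost exact along the whole run. This requires several committees in place of the single workforce of Example 1.

**Example 2.** *(Committee games)* The players form a set $K$ of size $k$ and committees $C_1,\dots,C_J$ of size $M$, all disjoint. A coalition *satisfies* $C_j$ if it misses at most $m_j$ of its members. It wins if it meets $K$ and satisfies at least one committee. Thus $K$ is blocking.

We will take $m_j$ proportional to $j^{-1/r}$. At first only the most tolerant committee matters, and its members share almost all the Shapley value. As that committee is worn down, others begin to matter and the individual shares fall. The values of the subgroups of $K$ fall too, and they stay just too small to be selected. ⌟

Theorem 1 also gives a guarantee for games that are not simple and have no small blocking coalition.

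**Corollary 1.** *Let $(N,v)$ be a monotone game with $v(N)\le1$ and at least $\max(k,bt)$ players. Let $A_t$ be the set deleted in $t\ge1$ rounds with the Union Shapley value. Then*
$$US_{A_t}(N,v)\ \ge\ \max_{|K|=k}US_K(N,v)-\Big(\frac{2k^r}{t}\Big)^{1/(k-b)}.$$
*For fixed $k$ and $b$, the order $t^{-1/(k-b)}$ of the error cannot be improved.*

### 3.3 Comparison with the sum extension

The bound of Theorem 2 depends both on assessing groups sequentially and on recomputing the values.

**Proposition 3.**

1. *For fixed $1\le b<k$, the sum extension of the Shapley value has worst-case cost $\Theta(n^{1-1/k})$.*
2. *There are $n$-player simple games with a blocking pair in which deleting players in decreasing order of their initial Shapley values takes $n-o(n)$ deletions to block the game.*

## 4 A Lower Bound for All Consistent Semivalues

Committee games are tailored to the uniform measure. Their committee members are pivotal only for a narrow range of $z$, to which another measure may give no weight. A different construction shows that no choice of measure improves the exponent.

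**Theorem 4.** *Fix $1\le b<k$. There is $c>0$, depending only on $k$, such that the sequential extension $\varphi$ of every consistent semivalue satisfies*
$$\operatorname{cost}_\varphi(n,k,b)\ \ge\ c\,n^{1-1/r}\qquad\text{for infinitely many }n.$$
*If its measure $\xi$ vanishes on some interval $(0,z_0)$ with $z_0>0$, as for the Banzhaf value, then $\operatorname{cost}_\varphi(n,k,b)=\Theta(n)$, with constants that may depend on $z_0$. If $\xi((0,1))>0$, these lower bounds hold however ties are broken.*

The construction uses decoys, in the spirit of Johnson's bad instances for greedy set cover [9]. Its building block is the familiar design made of low-degree polynomials [14].

**Example 3.** *(Decoy games)* Let $q\ge k$ be a prime and let $\alpha_1,\dots,\alpha_k\in\mathbb F_q$ be distinct. A *block* has the players $\{1,\dots,k\}\times\mathbb F_q$. It has one *clause* $\{(i,f(\alpha_i)):1\le i\le k\}$ for each polynomial $f$ over $\mathbb F_q$ of degree less than $b$. A coalition *covers* a block if it meets all its clauses.

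The game has $L$ players called *decoys* and $sL+1$ blocks, all disjoint. Each decoy guards $s$ blocks of its own, and one block is unguarded. A coalition wins if it covers the unguarded block and all blocks whose decoy it does not contain.

Every clause of the unguarded block is a blocking coalition of size $k$. However, deleting $b$ block players weakens at most $b$ blocks, while deleting one decoy exposes $s$ blocks. For a large constant $s$, the decoy looks more important at *every* $z\in[1/q,1)$. It remains to choose $q$ so that the smaller values of $z$ cannot reverse the comparison. ⌟

### 4.1 The role of the assumptions

A consistent semivalue must use one measure for games of all sizes. If the measure may depend on the size, the lower bound disappears.

**Proposition 5.** *There is a semivalue for which greedy elimination with $b=1$ deletes a smallest blocking coalition in every simple game.*

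The restriction to infinitely many $n$ in Theorem 4 is also necessary, because a single measure can be tuned to a sparse sequence of sizes.

**Proposition 6.** *There is a consistent semivalue $\varphi$ such that, for every fixed $k$, we have $\operatorname{cost}_\varphi(n,k,1)\le(\ln n)^2$ for infinitely many $n$.*

## 5 Conclusions

We measured how well sequential extensions locate a small blocking coalition of a simple game when only smaller groups are assessed. For fixed $b<k$, the Union Shapley value has worst-case cost of order $n^{1-1/(k-b+1)}$, and we found the leading constant. No consistent semivalue achieves a smaller order for all large $n$, although an inconsistent one achieves cost $k$.

Two questions remain open. Theorem 4 does not identify the best leading constant among consistent semivalues. It also uses non-negativity of the measure, so it does not cover all the sequential extensions in the wider class of group weak consistent semivalues of [11].

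## A Integral Form of Group Values

The potential of a semivalue is known [4, 6]; we verify (1) for completeness. The polynomial $F_T$ vanishes at $z=1$. Hence $F_T(z)/(1-z)$ is also a polynomial, and its value at $1$ is $\sum_{i\in T}v(\{i\})$. Conditioning on the presence of $i$ gives
$$F_N(z)-F_{N\setminus\{i\}}(z)=(1-z)I_i(z).$$
Thus $\varphi_i(N,v)=P(N,v)-P(N\setminus\{i\},v)$, and (1) follows by telescoping.

The next lemma compares groups with their subgroups at a fixed $z$.

**Lemma 7.** *Let $(N,v)$ be monotone, let $K\subseteq N$ have $k$ members, and let $1\le b\le k$. For a uniformly random $b$-element subset $B$ of $K$ and $0<z<1$,*
$$\mathbb E_B\big[F_N(z)-F_{N\setminus B}(z)\big]\ \ge\ w(z)\big(F_N(z)-F_{N\setminus K}(z)\big),\qquad w(z)=\frac{z^{k-b}-z^k}{1-z^k}.$$
*The function $w$ is non-decreasing.*

*Proof.* The case $b=k$ is trivial, so let $b<k$. Define
$$e_j=\mathbb E\big[v((R_z\setminus K)\cup U_j)-v(R_z\setminus K)\big],$$
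where $U_j$ is an independent uniformly random $j$-element subset of $K$. Monotonicity gives $0=e_0\le e_1\le\dots\le e_k$. For $X\sim\operatorname{Bin}(k,1-z)$ and $Y\sim\operatorname{Bin}(k-b,1-z)$, we have
$$F_N-F_{N\setminus K}=\mathbb E\,e_X,\qquad \mathbb E_B\big[F_{N\setminus B}-F_{N\setminus K}\big]=\mathbb E\,e_Y.$$

The ratio $\Pr[Y=j]/\Pr[X=j]=z^{-b}\binom{k-b}{j}/\binom kj$ is non-increasing in $j$. So $X$ conditioned on $X\ge1$ stochastically dominates $Y$ conditioned on $Y\ge1$. This yields
$$\mathbb E\,e_Y\le\frac{1-z^{k-b}}{1-z^k}\,\mathbb E\,e_X=(1-w(z))\,\mathbb E\,e_X,$$
which is the stated inequality. Finally,
$$\frac1{w(z)}-1=\frac{z^{-1}+\dots+z^{-(k-b)}}{1+z+\dots+z^{b-1}}$$
is non-increasing. ∎

## B Omitted Proofs

We use three standard inequalities [8, Chapter 2].

- *Chernoff.* For $0<\delta\le1$, a binomial variable with mean $\mu$ differs from $\mu$ by at least $\delta\mu$ with probability at most $2e^{-\delta^2\mu/3}$.
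- *Harris.* The probability that $R_z$ meets every set $Q$ in a given family of non-empty sets is at least $\prod_Q(1-z^{|Q|})$.
- *Janson.* The same probability is at most $\exp(-\mu^2/(2\Delta))$. Here $\mu=\sum_Qz^{|Q|}$, and $\Delta$ is the sum of $z^{|Q\cup Q'|}$ over ordered pairs of intersecting sets of the family, including $Q=Q'$.

### Proof of Theorem 1

Let $D=F_N-F_{N\setminus K}$. Deleting $K$ matters only if $R_z$ meets $K$, so $0\le D(z)\le1-z^k$. By (1),
$$US_K=\int_0^1\frac{D(z)}{1-z}\,dz\in[0,g(1)].$$
Since $g$ is increasing, this determines $\theta$.

Let $D^*(z)=1-z^k$ for $z\le\theta$ and $D^*(z)=0$ otherwise. Then $\int_0^1(D-D^*)/(1-z)\,dz=0$. Extend the function $w$ of Lemma 7 continuously to $[0,1]$. The product $(w(z)-w(\theta))(D(z)-D^*(z))$ is non-negative, because both factors are non-positive below $\theta$ and non-negative above it. Lemma 7 now gives
$$\mathbb E_B\,US_B\ \ge\int_0^1\frac{wD}{1-z}\,dz\ \ge\int_0^1\frac{wD^*}{1-z}\,dz=\int_0^\theta\big(z^{k-b}+\dots+z^{k-1}\big)\,dz.$$
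This is the claimed bound.

For sharpness, take a committee game with $J=1$ and $m_1=\lfloor\theta M\rfloor$. For every $B\subseteq K$,
$$F_N(z)-F_{N\setminus B}(z)=(z^{k-|B|}-z^k)\Pr[\operatorname{Bin}(M,z)\le m_1].$$
As $M\to\infty$, the probability tends to $1$ for $z<\theta$ and to $0$ for $z>\theta$. Dominated convergence gives both limits. ∎

### A lemma on committee games

Fix $J\ge1$ and $0<\varepsilon<1/4$. Consider the game of Example 2 with
$$\theta_j=(1-4\varepsilon)\Big(\frac{rb}{jM}\Big)^{1/r},\qquad m_j=\lfloor\theta_jM\rfloor.\tag{4}$$
If $a_j$ members of $C_j$ have been deleted for each $j$, we call
$$\lambda=\max_j\frac{m_j-a_j}{M}$$
the *level* of the current game.

**Lemma 8.** *Suppose that $O(M^{1-1/r})$ committee members and no members of $K$ have been deleted, and that $\lambda\ge\varepsilon M^{-1/r}$. For large $M$, the potential for the uniform measure is $\Omega(M^{-1/r})$, and every group of $b$ players with the highest Union Shapley value is disjoint from $K$.*

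*Proof.* We have $\lambda\le\theta_1=O(M^{-1/r})$ and $\lambda M\ge\varepsilon\sqrt M$. Call a quantity *negligible* if it is at most $\exp(-\Omega(\sqrt M))$. All estimates below are uniform over the games allowed by the lemma.

Let $\ell$ be the largest index with $\theta_\ell\ge(1-2\varepsilon)\lambda$. If the level is attained at $j^*$, then $\theta_{j^*}\ge\lambda$, so $\ell$ exists and $j^*\le\ell$. Since $(1+\varepsilon)(1-4\varepsilon)\le(1-\varepsilon)(1-2\varepsilon)$, we get
$$(1+\varepsilon)\lambda\le(1-\varepsilon)\Big(\frac{rb}{\ell M}\Big)^{1/r}.\tag{5}$$

Call a game *nearby* if it arises from the current game by deleting at most $b$ further committee members. In such a game every committee retains $(1-o(1))M$ members. Count deleted players as missing from $R_z$. By the Chernoff bound and monotonicity in $z$, each of the following fails with only negligible probability in a nearby game.

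- **(a)** If $z\le(1-\varepsilon)\lambda$, then $R_z$ satisfies $C_{j^*}$.
- **(b)** If $z\ge(1+\varepsilon)\lambda$, then $R_z$ satisfies no committee.
- **(c)** If $z\ge(1-\varepsilon)\lambda$ and $j>\ell$, then $R_z$ misses more than $m_j+1$ members of $C_j$.

Let $G(z)$ be the probability that $R_z$ satisfies some committee. The potential is $\int_0^1(1+\dots+z^{k-1})G(z)\,dz$, which is $\Omega(\lambda)$ by (a).

*Subgroups of $K$.* Let $B\subseteq K$ have $i$ members, where $1\le i\le b$. By (b), in every nearby game
$$US_B=\int_0^1\big(z^{k-i}+\dots+z^{k-1}\big)G(z)\,dz\le(1+o(1))\frac{((1+\varepsilon)\lambda)^{k-i+1}}{k-i+1}.$$
For $i<b$ this is $O(M^{-1-1/r})$, and for $i=b$ we apply (5). In both cases
$$US_B\le(1-\varepsilon+o(1))\frac{i}{\ell M}.\tag{6}$$

*Committee members.* A member of $C_j$ with $j>\ell$ is pivotal only if $C_{j^*}$ is not satisfied and at most $m_j+1$ members of $C_j$ are missing. By (a) and (c), her Shapley value is negligible. By (6), the Shapley values in $K$ sum to $o(1)$. A nearby game is alive, so by efficiency some member of $C_1\cup\dots\cup C_\ell$ has Shapley value at least $(1-o(1))/(\ell M)$ in it.

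*Exchange.* Take a group of $b$ players that contains $i\ge1$ members of $K$, and evaluate it by (2), deleting its committee members first. Its members in $K$ then add at most the amount in (6). Replace them by $i$ committee members, each chosen in turn to have the highest current Shapley value among committee members. These add at least $(1-o(1))i/(\ell M)$. For large $M$, the new group has a strictly higher value. ∎

### Proof of Theorem 2

**Upper bound.** At every stage some coalition $K$ of size at most $k$ is blocking. So the potential equals $US_K=g(\theta)$ for some $\theta\in[0,1]$.

Consider a round other than the last. By (3), it lowers the potential by at least $\theta^r/r$. Moreover, the current game has no blocking coalition of size at most $b$, since otherwise this round would select a blocking group. We can therefore delete $b$ players in turn, each of Shapley value at least $1/n$ at the time of her deletion. Their group has value at least $b/n$, and so does the selected group.

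The round thus lowers the potential $x$ by at least
$$\delta(x)=\max\Big\{\frac{g^{-1}(x)^r}{r},\ \frac bn\Big\}.$$
The function $\delta$ is non-decreasing. Hence the integral of $1/\delta$ over the interval of potentials crossed in the round is at least $1$. Summing over the rounds gives
$$\operatorname{cost}_{US}(n,k,b)\le b+b\int_0^{g(1)}\frac{dx}{\delta(x)}=b+\int_0^1g'(\theta)\min\{n,\ rb\,\theta^{-r}\}\,d\theta.\tag{7}$$
We have $g'(\theta)\le1+k\theta$. Splitting the integrals at $\theta=(rb/n)^{1/r}$ gives
$$\int_0^\infty\min\{n,rb\,\theta^{-r}\}\,d\theta=\frac r{r-1}(rb)^{1/r}n^{1-1/r}$$
and
$$\int_0^1\theta\min\{n,rb\,\theta^{-r}\}\,d\theta=O(n^{1-2/r}\ln n).$$
This proves the upper bound.

**Lower bound.** Use the committee game (4) with $M=\lfloor(n-k)/J\rfloor$. By the upper bound, only $O(M^{1-1/r})$ players are ever deleted. By Lemma 8, the set $K$ stays untouched and the game stays alive as long as the level is at least $\varepsilon M^{-1/r}$.

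When the level first falls below this value, $a_j>m_j-\varepsilon M^{1-1/r}$ for every $j$. Summing over $j$, for any tie-breaking,
$$\liminf_{n\to\infty}\frac{\operatorname{cost}}{n^{1-1/r}}\ \ge\ (1-4\varepsilon)(rb)^{1/r}\cdot\frac1J\sum_{j=1}^J\Big(\frac jJ\Big)^{-1/r}-\varepsilon J^{1/r}.$$
Let $\varepsilon\to0$ and then $J\to\infty$. The average tends to $\int_0^1u^{-1/r}du=r/(r-1)$. ∎

### Proof of Corollary 1

Fix $K$ of size $k$, and let $x_j=US_K(N,v)-US_{A_j}(N,v)$, where $A_0=\emptyset$. This sequence is non-increasing, and we may assume $x_t>0$. Since $US_K\le US_{K\cup A_j}$, equation (2) gives
$$x_j\le US_{K\setminus A_j}(N\setminus A_j,v).$$
By (3) and $g(\theta)\le k\theta$, we get $x_j-x_{j+1}\ge(x_j/k)^r/r$ for $j<t$. Convexity of $x\mapsto x^{1-r}$ then gives
$$x_{j+1}^{1-r}\ge x_j^{1-r}+\frac{r-1}{rk^r}\ge x_j^{1-r}+\frac1{2k^r}.$$
Hence $x_t\le(2k^r/t)^{1/(r-1)}$.

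For optimality, let $t$ be large. Take (4) with $J=1$, $\varepsilon=1/10$, and the least $M$ such that $bt\le0.4\,M^{1-1/r}$. During the first $t$ rounds the level stays above $\varepsilon M^{-1/r}$. Since $K$ is blocking, $x_t$ is the remaining potential. By Lemma 8, it is $\Omega(M^{-1/r})=\Omega(t^{-1/(r-1)})$. ∎

### Proof of Proposition 3

**Part 1.** Each round deletes a player with the highest Shapley value. It therefore lowers a potential $g(\theta)$ by at least $\max\{\theta^k/k,\,1/n\}$. The calculation in (7), with group size $1$, bounds the number of rounds by $O(n^{1-1/k})$.

For the lower bound, take the game (4) built for group size $1$, with $J=1$ and $\varepsilon=1/10$. The remaining committee members are symmetric. By Lemma 8, all of them strictly outrank the members of $K$ while the level is at least $\varepsilon M^{-1/k}$. The sum extension selects only committee members during this time. Its cost is at least $m_1-\varepsilon M^{1-1/k}=\Omega(n^{1-1/k})$.

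**Part 2.** Divide the players into a pair $K$, a set $W$ of size $\lceil n^{3/4}\rceil$, and a committee $C$ of size $M=n-o(n)$. Put $m=\lceil n^{1/3}\rceil$ and $\theta=m/M$. A coalition wins if it meets $K$ and, in addition, contains $W$ or misses at most $m$ members of $C$.

For $i\in K$, we have $I_i(z)\le z(1-z)^{|W|}+z\Pr[\operatorname{Bin}(M,z)\le m]$. Splitting the integral of the second term at $2\theta$ gives
$$SV_i\le|W|^{-2}+2\theta^2+e^{-\Omega(m)}=o(1/n).$$

A member of $W$ is pivotal only if more than $m$ members of $C$ are absent and the rest of $W$ is present. For $z\le\theta/2$, the first event has probability $e^{-\Omega(m)}$. For $z\ge\theta/2$, the second has probability $\exp(-\Omega(n^{1/12}))$. So her Shapley value is also $o(1/n)$.

By efficiency and symmetry, every member of $C$ has Shapley value $(1+o(1))/n$. The ranking lists all of $C$ first, and $K\cup W$ still wins after $C$ is deleted. ∎

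### A lemma on blocks

Let $d=k-b\ge1$. For a set $B$ of players of a block, let $h_B(z)$ be the probability that $R_z\setminus B$ covers the block. Write $h=h_\emptyset$.

**Lemma 9.** *There is an integer $\gamma\ge1$, depending only on $k$, such that the following hold for every prime $q\ge k$ and every set $B$ of at most $b$ players of a block.*

1. *$1-h_B(z)\le(1+qz)^bz^d$ for $0\le z\le1$.*
2. *$h_B(z)\ge h(z)^\gamma$ for $1/q\le z<1$.*
3. *$h(z)\le\exp(-z^d/\gamma)$ for $1/q\le z\le1/2$, and $h(z)^\gamma\le1-z$ for $1/2\le z<1$.*

*Proof.* A block has $q^b$ clauses. By interpolation, any $j\le b$ players lie together in at most $q^{b-j}$ clauses, and distinct clauses share at most $b-1$ players. Put $x=qz$. Grouping the clauses $Q$ by their intersection $U$ with $B$ gives
$$\sum_Qz^{|Q\setminus B|}\le\sum_{U\subseteq B}q^{b-|U|}z^{k-|U|}=z^d\sum_{U\subseteq B}x^{b-|U|}\le(1+x)^bz^d.\tag{8}$$
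Part 1 follows by the union bound.

Since $b<k$, some row $\{i\}\times\mathbb F_q$ avoids $B$. This row covers the block, so
$$h_B(z)\ge(1-z)^q.\tag{9}$$

*Case $1/2\le z<1$.* The constant polynomials give $q$ disjoint clauses, so $h\le(1-z^k)^q$. The ratio $\ln(1-z)/\ln(1-z^k)$ is continuous on $[1/2,1)$ and tends to $1$ as $z\to1$, so it is bounded. Take $\gamma$ at least its supremum. Then $h^\gamma\le(1-z)^q$. Together with (9), this proves parts 2 and 3 in this range.

*Case $1/q\le z\le1/2$.* Now $x\ge1$. Let $\mu=q^bz^k=x^bz^d$, and recall that $1-y\ge e^{-2y}$ for $0\le y\le1/2$. The Harris inequality and (8) give $h_B\ge\exp(-2^{b+1}\mu)$, while (9) gives $h_B\ge e^{-2x}$. Hence
$$-\ln h_B\le2^{b+1}\min\{\mu,x\}.$$
In the Janson inequality for the clauses,
$$\Delta\le\mu\Big(1+\sum_{j=1}^{b-1}\binom kjq^{b-j}z^{k-j}\Big)\le\mu+\frac{2^k\mu^2}{x}.$$
Therefore
$$-\ln h\ge\frac{1}{2(1/\mu+2^k/x)}\ge2^{-k-2}\min\{\mu,x\}\ge2^{-k-2}z^d.$$
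Parts 2 and 3 follow for any $\gamma\ge2^{2k+3}$. ∎

### Proof of Theorem 4

Put $a=b\,5^b$ and $s=40a\gamma$, with $\gamma$ from Lemma 9. We use the decoy game of Example 3.

**Choice of $q$ and $L$.** Let $\nu$ be the measure with density $z^d$ with respect to $\xi$. Infinitely many integers $j\ge1$ satisfy
$$\nu([0,2^{-j}])\le\tfrac23\,\nu([0,2^{1-j}]).$$
Otherwise $\nu([0,2^{-j}])$ would eventually be at least a positive multiple of $(2/3)^j$, contradicting $\nu([0,2^{-j}])\le2^{-j}$.

For such a $j$, we have $\nu([0,2^{-j}])\le2\nu((2^{-j},2^{1-j}])$. Bertrand's postulate gives a prime $q\in[2^j,2^{j+1}]$, and this prime satisfies
$$\nu([0,1/q))\le2\,\nu([1/q,4/q]).\tag{10}$$
So (10) holds for infinitely many primes. Fix one and put
$$L=\Big\lfloor\frac{q^d}{4^{d+1}5^bs}\Big\rfloor.$$
We take $q$ large enough that $q\ge\max(k,8)$, $20a(4/q)^d\le1$, and $L\ge b$.

**One decoy against several block players.** Let $(N,v)$ be the current game after fewer than $L$ decoys, and no other players, have been deleted. Let $i$ be a remaining decoy, and let $B$ be a non-empty set of at most $b$ block players. We claim that
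$$\varphi_i(N,v)\ge\varphi_B(N,v),\quad\text{with strict inequality if }\xi((0,1))>0.\tag{11}$$

If $t$ decoys have been deleted, independence of the blocks gives
$$F_N=h^{1+st}(1-z+zh^s)^{L-t}\ge h^{1+sL}.$$
By Lemma 9(1) and the choice of $L$,
$$F_N(z)\ge1-(1+sL)\,5^b(4/q)^d\ge\tfrac12\qquad\text{for }z\le4/q.\tag{12}$$

For $0<z<1$, define $\rho_i=F_{N\setminus\{i\}}/F_N$ and $\rho_B=F_{N\setminus B}/F_N$. Then
$$\rho_i=\frac{h^s}{1-z+zh^s}\le h^{s/2}.\tag{13}$$
Indeed, for $z\le1/2$ the weighted AM–GM inequality bounds the denominator below by $h^{sz}\ge h^{s/2}$. For $z\ge1/2$, Lemma 9(3) bounds it below by $1-z\ge h^\gamma\ge h^{s/2}$.

Deleting $B$ replaces $h$ by $h_{B\cap Z}$ for each block $Z$ that meets $B$. For $0\le u\le1$ we have $1-z+zh^su\ge u(1-z+zh^s)$. Consequently,
$$\rho_B\ \ge\prod_{Z:\,Z\cap B\ne\emptyset}\frac{h_{B\cap Z}}{h}\ \ge\prod_{Z:\,Z\cap B\ne\emptyset}h_{B\cap Z}.$$
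The product has at most $b$ factors. Lemma 9 therefore gives
$$\rho_B\ge1-az^d\ \text{ for }z\le4/q,\qquad\rho_B\ge h^{b\gamma}\ \text{ for }z\ge1/q.$$
On $[1/q,4/q]$, inequality (13) and Lemma 9(3) also give
$$\rho_i\le e^{-20az^d}\le1-10az^d.$$
Since $s/2>b\gamma$ and $0<h<1$, the difference $\Gamma=\rho_B-\rho_i$ satisfies
$$\Gamma\ge-az^d\ \text{ on }(0,1/q),\qquad\Gamma\ge9az^d\ \text{ on }[1/q,4/q],\qquad\Gamma>0\ \text{ on }[1/q,1).\tag{14}$$

By (1), $\varphi_i-\varphi_B$ is the integral of $(F_{N\setminus B}-F_{N\setminus\{i\}})/(1-z)$ with respect to $\xi$. The integrand vanishes at $0$, because both reduced games are alive. It vanishes at $1$, because no single player wins. Using (12), (14) and then (10), we obtain
$$
\begin{aligned}
\varphi_i-\varphi_B&=\int_{(0,1)}\frac{F_N\,\Gamma}{1-z}\,d\xi\\
&\ge-2a\,\nu([0,1/q))+\frac{9a}{2}\,\nu([1/q,4/q])+\int_{(4/q,1)}\frac{F_N\,\Gamma}{1-z}\,d\xi\\
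&\ge\frac a2\,\nu([1/q,4/q])+\int_{(4/q,1)}\frac{F_N\,\Gamma}{1-z}\,d\xi.
\end{aligned}
$$
Both terms are non-negative. If both vanish, then $\xi([1/q,1))=0$, and (10) gives $\xi((0,1))=0$. This proves (11).

**The run.** Suppose that only decoys have been deleted and that at least $b$ decoys remain. Consider a group of size $b$ made of decoys $A$ and a non-empty set $B$ of block players. For a remaining decoy $i\notin A$, equations (2) and (11) give
$$\varphi_{A\cup B}(N,v)=\varphi_A(N,v)+\varphi_B(N\setminus A,v)\le\varphi_{A\cup\{i\}}(N,v).$$
Adding further decoys does not lower the right-hand side. So some best group consists of decoys only. If $\xi((0,1))>0$, every best group does.

Deleting decoys keeps the game alive. Hence the cost is at least $L-b$ for some tie-breaking, and for every tie-breaking if $\xi((0,1))>0$. The number of players is
$$n=L+(sL+1)kq=\Theta(q^r),$$
whereas $L=\Theta(q^{r-1})$. These constants depend only on $k$, which proves the first assertion.

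Finally, suppose that $\xi((0,z_0))=0$. Fix any prime $q\ge\max(k,1/z_0)$. The inequality $\Gamma>0$ on $[1/q,1)$ used neither the size of $q$ nor the choice of $L$. So (11) holds for every $L$. Letting $L$ grow gives cost at least $L-b=\Omega(n)$. ∎

### Proofs of Propositions 5 and 6

Call a player *good* if she belongs to a smallest blocking coalition of the current game, and *bad* otherwise. Deleting a good player lowers the size of a smallest blocking coalition by one. No deletion raises it.

**Lemma 10.** *Consider an alive simple game with at most $n$ players whose smallest blocking coalitions have size $\tau$. If $0<z\le n^{-\tau}/4$, player $i$ is good, and player $i'$ is bad, then*
$$I_i(z)-I_{i'}(z)\ge z^{\tau-1}/4.$$

*Proof.* Take a smallest blocking coalition containing $i$. Player $i$ is pivotal when its other $\tau-1$ members are absent and everybody outside it is present. So $I_i(z)\ge z^{\tau-1}(1-z)^n\ge z^{\tau-1}/2$.

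A bad player is pivotal only if at least $\tau$ other players are absent. So $I_{i'}(z)\le(nz)^\tau\le z^{\tau-1}/4$. ∎

*Proof of Proposition 5.* In games with $n$ players, put $\varphi_i=I_i(n^{-n}/4)$. This is a semivalue. By Lemma 10, every round deletes a good player. ∎

*Proof of Proposition 6.* We will choose integers $2=n_1<n_2<\cdots$. Let $\xi$ have mass $2^{-j}$ at $z_j=n_j^{-j}/4$ for each $j\ge1$.

Fix $j\ge2$. Consider a simple game with at most $n_j$ players and a blocking coalition of size at most $j$. At most $j$ rounds delete good players, so it remains to count the other rounds.

Let $\varphi^+$ and $P^+$ be the parts of the value and of the potential that come from the atoms $z_1,\dots,z_{j-1}$. Then $0\le P^+\le2$, and deleting a player $i$ lowers $P^+$ by $\varphi_i^+\ge0$. Put
$$\delta=2^{-j-2}z_j^{\,j},\qquad\eta=z_{j-1}^{\,j}/j.$$

By Lemma 10, the remaining atoms favor every good player over every bad player by at least $\delta$. Next apply Lemma 7 to a smallest blocking coalition, of size $\tau\le j$, with subgroups of size $1$. At each of the atoms $z_1,\dots,z_{j-1}$ we have $w(z)\ge z^{\tau-1}/\tau\ge\eta$. So some good player $i$ has $\varphi_i^+\ge\eta P^+$.

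If a bad player $i'$ is selected, it follows that
$$\varphi_{i'}^+\ge\eta P^++\delta.$$
Such a round starts with $P^+\ge\delta$ and multiplies $P^+$ by at most $1-\eta$. The total cost is therefore at most
$$j+1+\eta^{-1}\ln(2/\delta)\le c_j\ln n_j,$$
where $c_j$ depends only on $j$ and $n_{j-1}$. Choose $n_j>n_{j-1}$ with $\ln n_j\ge c_j$. Then $\operatorname{cost}_\varphi(n_j,k,1)\le(\ln n_j)^2$ for all $j\ge\max(k,2)$. ∎
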